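# Sharp Limits of Assignation Conditions for Network Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear dynamical networks with partial excitation and measurement, in which some transfer functions are known, all take generic values, and there are as many unknown edges as excitation–measurement pairs. Legat and Hendrickx gave two identifiability conditions that assign unknown edges to such pairs, and suggested that the two could be merged. The merged condition places five requirements on an assignation. We prove that in every identifiable network any four of them can be met together, and we construct identifiable acyclic networks in which the fifth must then fail for almost all edges. More strongly, the fractions to which the five requirements hold in these networks sum to at most $4+o(1)$ as the numbers of excitations and measurements both grow. For $n$ a power of two, we also give an identifiable network with $n$ excitations and $n$ measurements in which the only assignation allowed by their main theorem uses $n$ of the $n^2$ pairs, the fewest possible. A nine-node example refutes the sufficiency part of the merged condition.

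## I. INTRODUCTION

This paper asks how much information about paths can be deduced from the identifiability of a dynamical network. The node signals $w$, excitations $r$ and measurements $y$ satisfy

$$w=Gw+Br,\qquad y=Cw. \tag{1}$$

The matrices $B$ and $C$ select a set $\mathcal B$ of $n_B$ excited nodes and a set $\mathcal C$ of $n_C$ measured nodes. The nonzero entries of $G$ are the transfer functions on the edges of a known directed graph. Some of them are given. The others lie on a set $E^\Delta$ of unknown edges and must be recovered from $C(I-G)^{-1}B$.

When all nodes are excited, vertex-disjoint paths characterize generic identifiability [2]. For partial excitation and measurement, [3] gives a necessary condition, and [4] gives a rank test for local identifiability, a notion now known to be strictly weaker than identifiability [5]. For separable networks, [6] gives an exact criterion in terms of signed counts of collections of paths.

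The closest work is that of Legat and Hendrickx [1], who consider *assignations* of unknown edges to excitation–measurement pairs. They prove that an identifiable network has a connected bijective assignation. Their main theorem states that it also has a connected assignation with two families of vertex-disjoint paths, but this second assignation need not be bijective. In each case, uniqueness of the assignation is sufficient for a weaker property, decoupled identifiability. In Sections V and VI of [1] they propose a stronger theorem in which one assignation has all these properties. We know of no earlier answer to this question.

We show that the proposed theorem is false, and we measure how much of it can be saved. It amounts to five requirements: bijectivity, connection on each of the two sides, and vertex-disjoint paths on each of the two sides.

- Any four of the five can be met in every identifiable network. All five can be met if the network is also strongly connected (Section III).
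- The assignation in the main theorem of [1] can be as far from bijective as counting permits. Also, a unique assignation meeting all five requirements does not imply identifiability (Section IV).
- The five requirements cannot be met even approximately. In the worst case, a connected bijection provides asymptotically exactly half of the required vertex-disjoint paths (Section V).

The first item uses a matroid theorem of Davies and McDiarmid [7]. The last adapts a code construction that Alon, Moitra and Sudakov [8] devised for induced matchings.

**Assumptions.** As in the path-based results of [1], we work at one frequency, $I-G$ is invertible, and

$$|E^\Delta|=N:=n_Bn_C .$$

Genericity refers to the values of both the known and the unknown edges. We write $m=\min(n_B,n_C)$. Paths are directed and may have length zero. All our counterexamples contain known edges. Proofs are given in the Appendix.

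## II. IDENTIFIABILITY AND ASSIGNATIONS

Let $T(G)=(I-G)^{-1}$. A network is *generically identifiable* if, for almost all $G$, no other matrix with the same zero and known entries gives the same $CT(G)B$.

### A. Algebraic condition

Let $G$ and $G'$ share their zero and known entries. For an unknown edge $e$ with tail $e^-$ and head $e^+$, define

$$v_e=\big(T(G')_{e^-,b}\big)_{b\in\mathcal B},\qquad u_e=\big(T(G)_{c,e^+}\big)_{c\in\mathcal C},\qquad M_e=v_eu_e^\top\in\mathbb C^{\mathcal B\times\mathcal C}.$$

The vectorized matrices $M_e$ are the columns of the square matrix $\hat K$ of [1].

**Definition 1** ([1]). A network is *generically decoupled-identifiable* if the $M_e$ form a basis of $\mathbb C^{\mathcal B\times\mathcal C}$ for almost all $(G,G')$.

Generic identifiability implies generic local identifiability, which implies generic decoupled identifiability [1], [4]. Our positive results assume only the weakest of these properties, and our identifiable examples have the strongest.

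A set $F\subseteq E^\Delta$ is *$\mathcal C$-linked* if there are $|F|$ vertex-disjoint paths to $\mathcal C$, one from the head of each edge of $F$. It is *$\mathcal B$-linked* if there are $|F|$ vertex-disjoint paths from $\mathcal B$, one to the tail of each edge of $F$. In particular, the edges of a $\mathcal C$-linked set have distinct heads, and those of a $\mathcal B$-linked set have distinct tails.

The generic rank of a submatrix of $T$ is the maximum number of vertex-disjoint paths from its column nodes to its row nodes [2], [9]. We use this in the following form.

**Lemma 2.1** ([2], [9]). For almost all $(G,G')$:

1. $v_e(b)\ne0$ if and only if there is a path from $b$ to $e^-$, and $u_e(c)\neq0$ if and only if there is a path from $e^+$ to $c$;
2. $(u_e)_{e\in F}$ is linearly independent if and only if $F$ is $\mathcal C$-linked, and $(v_e)_{e\in F}$ is linearly independent if and only if $F$ is $\mathcal B$-linked.

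A network is *separable* [6] if its nodes split into a left part containing $\mathcal B$ and a right part containing $\mathcal C$, such that each known edge lies within a part and each unknown edge goes from left to right.

**Lemma 2.2** (see [6]). In an acyclic separable network, the $M_e$ depend only on the known values, and the network is identifiable at $G$ exactly when they are linearly independent. If they are independent when all known values equal $1$, the network is generically identifiable.

### B. The five requirements

An *assignation* is a map $\sigma=(\sigma_B,\sigma_C):E^\Delta\to\mathcal B\times\mathcal C$. A *partial assignation* is such a map on a subset of $E^\Delta$.

**Definition 2.** An assignation, possibly partial, is *valid* if it meets the following requirements.

- **(R1)** $\sigma$ is injective.
- **(R2)** For each assigned edge $e$, there is a path from $\sigma_B(e)$ to $e^-$.
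- **(R3)** For each assigned edge $e$, there is a path from $e^+$ to $\sigma_C(e)$.
- **(R4)** For each $b\in\mathcal B$, the set $\sigma_B^{-1}(b)$ is $\mathcal C$-linked.
- **(R5)** For each $c\in\mathcal C$, the set $\sigma_C^{-1}(c)$ is $\mathcal B$-linked.

When all edges are assigned, (R1) means that $\sigma$ is bijective. Moreover, (R4) forces exactly $n_C$ edges per excitation, and (R5) forces exactly $n_B$ edges per measurement. Together, (R2) and (R3) say that $\sigma$ is *connected* in the decoupled network of [1].

The first necessary condition of [1, Sec. IV] is thus (R1)–(R3), and conditions (a)–(e) of its main theorem are (R2)–(R5). The proposed *unified condition* has two parts:

- **(N)** Every generically decoupled-identifiable network has a valid assignation.
- **(S)** A network with exactly one valid assignation is generically decoupled-identifiable.

We use two measures of how nearly (N) holds.

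**Definition 3.** For an assignation $\sigma$, let $f_i(\sigma)$ be the largest value of $|F|/N$ over the sets $F\subseteq E^\Delta$ on which $\sigma$ satisfies (R$i$). Let $\mu$ be the largest number of edges in a valid partial assignation of the network.

So $Nf_1$ counts the distinct pairs used, while $Nf_2$ and $Nf_3$ count the edges connected on each side. The numbers $Nf_4$ and $Nf_5$ count the available vertex-disjoint paths, summed over excitations and over measurements respectively.

**Lemma 2.3.** Every assignation satisfies $f_1+\dots+f_5\le 4+\mu/N$.

## III. REQUIREMENTS THAT CAN BE COMBINED

We begin with the part of (N) that is true. It contains both necessary conditions of [1].

**Theorem 3.1.** If a network is generically decoupled-identifiable, then for any four of the requirements (R1)–(R5) there is an assignation meeting those four.

The essential cases are those in which (R2) or (R3) is omitted. They show that bijectivity is compatible with both families of vertex-disjoint paths. If the omitted requirement holds automatically, we obtain (N).

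**Corollary 3.1.** Consider a generically decoupled-identifiable network. Suppose that every excitation reaches the tail of every unknown edge, or that the head of every unknown edge reaches every measurement. Then there is a valid assignation. This applies in particular to strongly connected networks.

Without this extra hypothesis, all five requirements can still be met on part of the edges.

**Proposition 3.1.** If a network is generically decoupled-identifiable, then $\mu\ge \tfrac13 N m^{-1/2}$.

## IV. COUNTEREXAMPLES TO THE UNIFIED CONDITION

### A. Necessity

**Example 4.1.** Take excitations $L_0,L_1$, measurements $R_0,R_1$, and two further nodes $L_*,R_*$. The known edges are $L_i\to L_*$ and $R_*\to R_i$ for $i=0,1$. The unknown edges are

$$\alpha:L_0\to R_*,\qquad \beta:L_*\to R_0,\qquad \gamma:L_*\to R_*,\qquad \delta:L_1\to R_1 .$$

When the known values equal $1$, their matrices are

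$$\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad \begin{pmatrix}1&0\\1&0\end{pmatrix},\quad \begin{pmatrix}1&1\\1&1\end{pmatrix},\quad \begin{pmatrix}0&0\\0&1\end{pmatrix}. \tag{2}$$

These are independent, so the network is generically identifiable.

Suppose that $\sigma$ satisfies (R2)–(R5). Edge $\alpha$ is assigned to $L_0$ and has the same head as $\gamma$, so $\gamma$ is assigned to $L_1$. Edge $\beta$ is assigned to $R_0$ and has the same tail as $\gamma$, so $\gamma$ is assigned to $R_1$. Hence $\sigma(\gamma)=\sigma(\delta)$, and (N) is false.

This collision can be amplified. For $k\ge0$, define a network $\mathcal N_k$ with nodes $L_x$ and $R_x$ for all words $x\in\{0,1,*\}^k$. For each word $x$ without a star, excite $L_x$ and measure $R_x$. If $x$ contains a star, let $x[i]$ be the word obtained by replacing its *last* star by $i$, and add the known edges

$$L_{x[i]}\to L_x,\qquad R_x\to R_{x[i]}\qquad(i=0,1).$$

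Each word $e\in\{\alpha,\beta,\gamma,\delta\}^k$ gives an unknown edge $L_{\tau(e)}\to R_{\eta(e)}$. The maps $\tau$ and $\eta$, and two maps $\lambda$ and $\kappa$ used below, act letter by letter:

| | $\alpha$ | $\beta$ | $\gamma$ | $\delta$ |
|---|---|---|---|---|
| $\tau$ | $0$ | $*$ | $*$ | $1$ |
| $\eta$ | $*$ | $0$ | $*$ | $1$ |
| $\lambda$ | $0$ | $0$ | $1$ | $1$ |
| $\kappa$ | $1$ | $0$ | $0$ | $1$ |

We identify excitations and measurements with binary words. Example 4.1 is $\mathcal N_1$.

**Theorem 4.1.** Let $n=2^k$. The network $\mathcal N_k$ is acyclic, separable and generically identifiable, with $n_B=n_C=n$. Moreover:

1. Its only assignation satisfying (R2)–(R5) is $(\lambda,\lambda)$. It uses $n$ of the $n^2$ pairs.
2. Its only assignation satisfying (R1)–(R4) is $(\lambda,\kappa)$. It provides at most $n^{\log_2 3}$ of the $n^2$ paths required by (R5).

The first bound is exactly optimal, since an assignation satisfying (R4) uses every excitation and hence at least $n$ pairs. Observe that $\mathcal N_k$ even satisfies the sufficient condition in the main theorem of [1].

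### B. Sufficiency

Take excitations $b_1,b_2$, measurements $c_1,c_2,c_3$, and further nodes $y,x,x_1,x_2$. The known edges are

$$b_1\to y,\quad b_2\to y,\quad x\to x_1,\quad x\to x_2,\quad x_1\to c_1,\quad x_1\to c_2,\quad x_2\to c_2,\quad x_2\to c_3 .$$

The unknown edges are

$$e_1:y\to x_1,\quad e_2:y\to x_2,\quad e_3:b_1\to x,\quad e_4:b_2\to x,\quad e_5:y\to c_3,\quad e_6:b_2\to c_1 .$$

**Proposition 4.1.** This network has exactly one valid assignation, but it is neither identifiable nor decoupled-identifiable at any values. Hence (S) is false.

## V. LIMITS OF APPROXIMATE UNIFICATION

Theorem 4.1 imposes four requirements exactly. It leaves open whether a small loss in each would allow all five to hold on most edges. We now exclude this, starting from a combinatorial structure on the grid $\mathcal B\times\mathcal C$.

**Definition 4.** A *pattern* consists of a set $Z\subseteq\mathcal B\times\mathcal C$ and two partitions of its complement $W$. The first is into *row groups*, each contained in a row $\{b\}\times\mathcal C$. The second is into *column groups*, each contained in a column $\mathcal B\times\{c\}$. For every $(b,c)\in W$, with row group $X$ and column group $Y$, we require

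$$(b,c')\in X,\quad (b',c)\in Y,\quad b'\neq b,\quad c'\ne c\quad\Longrightarrow\quad (b',c')\in Z. \tag{3}$$

The *cost* of the pattern is $|Z|$ plus the total number of groups.

**Lemma 5.1.** Every pattern yields an acyclic, separable, generically identifiable network with excitations $\mathcal B$, measurements $\mathcal C$ and $N$ unknown edges, in which $\mu$ is at most the cost of the pattern. No path in this network has more than three edges.

A low cost requires large groups and a small set $Z$, although (3) forces many pairs into $Z$ when the groups are large. As in [8, Sec. 2.2], we index rows and columns by words, put in $Z$ the pairs of words that agree in many positions, and group the remaining pairs by the action of a binary code. In [8] a single action produces induced matchings. Condition (3) needs two actions, one along rows and one along columns, and an intersecting code [10] to coordinate them.

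**Lemma 5.2.** For every integer $t\ge1$ and $n=3^{56t}$, the $n\times n$ grid has a pattern of cost at most $3\cdot2^{-t}n^2$.

These two lemmas give our main result.

**Theorem 5.1.** For all $n_B,n_C\geq 1$ there is an acyclic, separable, generically identifiable network with $n_B$ excitations, $n_C$ measurements, $N=n_Bn_C$ unknown edges and no path of more than three edges, such that

$$\mu\le 24\,N\,m^{-1/89}.$$

Consequently, every assignation of this network satisfies

$$f_1+f_2+f_3+f_4+f_5\le 4+24\,m^{-1/89}. \tag{4}$$

Combining this with Section III gives the following worst-case statements.

**Corollary 5.1.** Take the worst case over generically identifiable networks with given $n_B,n_C$ and with $N$ unknown edges, known edges being allowed.

1. The best value of $f_1+\dots+f_5$ over all assignations tends to $4$ as $m\to\infty$.
2. Among connected bijective assignations, the best attainable fraction of the $2N$ paths required by (R4) and (R5) tends to $1/2$ as $m\to\infty$.
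3. For $n_B=n_C=n$, the least value of $\mu$ lies between $\frac13n^{3/2}$ and $24\,n^{2-1/89}$.

## VI. DISCUSSION

Section V of [1] also notes that the vertex-disjoint paths in its main theorem need not join each edge to its own assigned measurement or excitation. Our results settle what can be asked here. The proof of Theorem 3.1 shows that, if (R5) is dropped, the paths of (R4) can be made to end at the assigned measurements. If (R2)–(R5) are all kept, this is impossible in general even on one side, because such paths force $\sigma$ to be injective.

The counterexamples do not rely on unknown edges sharing an endpoint. One may replace each unknown edge by a private path of three edges, of which only the middle one is unknown. This multiplies each $M_e$ by a generically nonzero scalar and changes none of (R1)–(R5). Nor do they rely on special known values: the value $1$ only serves to show that a polynomial is nonzero.

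Theorem 5.1 is asymptotic. Its constants are not optimized, and (4) is informative only for very large $m$. Theorem 4.1 already applies with six nodes.

## VII. CONCLUSION

The two assignation conditions of [1] cannot be merged as proposed, for either necessity or sufficiency. Identifiability guarantees any four of the five requirements, and asymptotically no more than four in the sense of (4). For strongly connected networks, the merged necessary condition does hold.

Two questions remain. We have not determined the growth exponent of the worst-case $\mu$, which lies between $3/2$ and $2-1/89$. We also do not know whether (N) holds when every edge of the network is unknown.

## APPENDIX

### A. Proofs of Section II

**Proof of Lemma 2.2.** Every path from $\mathcal B$ to $\mathcal C$ contains exactly one unknown edge. Hence

$$(CT(G)B)^\top=\sum_{e\in E^\Delta}G_eM_e ,$$

where the entries of $M_e$ are polynomials in the known values. This map is linear in the unknown values, and it is injective exactly when the $M_e$ are independent. If they are independent at one point, then $\det\hat K$ is a nonzero polynomial, so they are independent generically. ∎

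**Proof of Lemma 2.3.** For each $i$, choose a set $F_i$ of $Nf_i(\sigma)$ edges on which $\sigma$ satisfies (R$i$). Each requirement passes to subsets, so $\sigma$ is valid on $\bigcap_iF_i$. Thus $\mu\ge N-\sum_iN(1-f_i)=N(\sum_if_i-4)$. ∎

### B. Proofs of Section III

**Proof of Theorem 3.1.** Fix $(G,G')$ at which Lemma 2.1 holds and $\det\hat K\ne0$.

*Omitting (R1).* This is the main theorem of [1], and we recall the reason. Laplace expansion along the blocks of rows $\{b\}\times\mathcal C$ gives

$$\det\hat K=\sum_{\sigma_B}\pm\prod_e v_e(\sigma_B(e))\prod_b\det\big(u_e: e\in\sigma_B^{-1}(b)\big),$$

where the sum runs over the maps $\sigma_B$ whose fibres all have size $n_C$. A nonzero term gives a map $\sigma_B$ satisfying (R2) and (R4). Symmetrically, some $\sigma_C$ satisfies (R3) and (R5). Write $Q_b=\sigma_B^{-1}(b)$.

*Omitting (R5).* Keep $\sigma_B$. For each $b$, choose $n_C$ vertex-disjoint paths from the heads of $Q_b$ to $\mathcal C$, and assign each edge to the measurement at which its path ends. These measurements are distinct within $Q_b$, so (R1)–(R4) hold.

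*Omitting (R3).* Keep $\sigma_B$. It suffices to partition $E^\Delta$ into $\mathcal B$-linked sets $P_c$, $c\in\mathcal C$, each meeting every $Q_b$ at most once. This is a case of the theorem of [7], whose argument we include.

Attach to the tail of each unknown edge a new sink representing that edge. This shows that the $\mathcal B$-linked sets are the independent sets of a gammoid. Gammoids are strongly base-orderable (see [11]): for any two bases $P,P'$ there is a bijection $\varphi:P\to P'$ such that $(P\setminus S)\cup\varphi(S)$ is a basis for every $S\subseteq P$.

The fibres of $\sigma_C$ partition $E^\Delta$ into $n_C$ bases. Among all such partitions $(P_c)$, choose one minimizing $\sum_{b,c}|P_c\cap Q_b|^2$. Suppose that $|P_c\cap Q_{b_0}|\ge2$. Since $|Q_{b_0}|=n_C$, some $P_{c'}$ misses $Q_{b_0}$.

Consider two matchings on $P_c\cup P_{c'}$. The first is given by the bijection $\varphi$ for these two bases. The second pairs up the elements within each set $(P_c\cup P_{c'})\cap Q_b$, leaving at most one of them unpaired. A union of two matchings is bipartite, so it has a proper two-colouring.

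Each colour class contains one element of every pair of the first matching, and is therefore a basis. The second matching ensures that the two classes split each set $(P_c\cup P_{c'})\cap Q_b$ as evenly as possible. Replacing $P_c,P_{c'}$ by these classes does not increase the contribution of any $b$ to the sum, and it strictly decreases that of $b_0$. This contradicts minimality. Assigning the edges of $P_c$ to $c$ now gives (R1), (R2), (R4) and (R5).

The cases omitting (R4) and (R2) are symmetric to the last two. ∎

**Proof of Corollary 3.1.** Under the hypothesis, one of (R2) and (R3) holds for every assignation. Apply Theorem 3.1 to the other four requirements. ∎

**Proof of Proposition 3.1.** We pass to a rectangle that contains no assigned pair, as in the untouched-submatrix argument for matrix rigidity [12].

By symmetry, assume $n_C=m$. Fix $(G,G')$ as in the proof of Theorem 3.1. Let $\sigma$ be a valid partial assignation on a set $F$ of size $\mu$, and put

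$$U_b=\operatorname{span}\{u_e:e\in F,\ \sigma_B(e)=b\},\qquad V_c=\operatorname{span}\{v_e:e\in F,\ \sigma_C(e)=c\}.$$

Let $j=\lceil\sqrt m\rceil\le m$, and let $J$ consist of $j$ measurements with the fewest assigned edges. Together they receive at most $j\mu/m$ edges. Let $I$ be the set of excitations that receive none of these edges. Then $|I|\ge n_B-j\mu/m$, and $\sigma$ uses no pair in $I\times J$. No edge of $F$ contributes to both sums below, so

$$\sum_{b\in I}\dim U_b+\sum_{c\in J}\dim V_c\le\mu. \tag{5}$$

Take $e\notin F$. Suppose there were a $b\in I$ with $v_e(b)\neq0$ and $u_e\notin U_b$, and also a $c\in J$ with $u_e(c)\ne0$ and $v_e\notin V_c$. By Lemma 2.1, setting $\sigma(e)=(b,c)$ would give a larger valid partial assignation. Therefore at least one of the following holds:

- for every $b\in I$, row $b$ of $M_e$ lies in $U_b$;
- for every $c\in J$, column $c$ of $M_e$ lies in $V_c$.

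By (5), the restrictions to $I\times J$ of all the $M_e$ with $e\notin F$ span a space of dimension at most $\mu$. The edges of $F$ add at most $\mu$ dimensions. The restrictions of all $N$ matrices span $\mathbb C^{I\times J}$, so

$$j\,(n_B-j\mu/m)\le|I||J|\le2\mu .$$

With $\theta=j/\sqrt m\in[1,2]$, this gives

$$\mu\ge n_B\sqrt m\,\frac{\theta}{2+\theta^2}\ge\frac{n_B\sqrt m}{3}=\frac{N}{3\sqrt m}. \qquad ∎$$

### C. Proofs of Section IV

**Proof of Theorem 4.1.** The network is separable by construction. It is acyclic because known edges increase the number of stars on the left and decrease it on the right.

For a binary word $b$, there is a path from $L_b$ to $L_x$ exactly when $b$ agrees with $x$ outside the stars of $x$, and this path is unique. The same holds for paths from $R_x$ to a measurement. So, when the known values equal $1$, each $M_e$ is the Kronecker product of the matrices (2) associated with the letters of $e$. These products form a basis, and Lemma 2.2 gives generic identifiability.

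By Theorem 3.1, assignations of both kinds exist. We show by induction on $k$ that they are forced. The case $k=0$ is trivial.

For $k\ge1$, put $h=2^{k-1}$. Split the unknown edges by first letter into blocks $E_\alpha,E_\beta,E_\gamma,E_\delta$, each of size $h^2$. Split the excitations into $\mathcal B_0,\mathcal B_1$ and the measurements into $\mathcal C_0,\mathcal C_1$ in the same way.

For $z\in\{0,1,*\}$, the right nodes whose word begins with $z$ form a copy of the right part of $\mathcal N_{k-1}$. Stars are removed from last to first. Hence a path from this copy to $\mathcal C$ stays in the copy until it reaches one of the $h$ nodes $R_{zc}$, $c\in\{0,1\}^{k-1}$. This has two consequences.

- **(A)** Under (R4), an excitation receives at most $h$ edges whose heads begin with a given symbol.
- **(B)** Suppose that $\sigma_B$ satisfies (R2) and (R4) and maps a block into a single $\mathcal B_i$. Deleting first letters in that block gives a map for $\mathcal N_{k-1}$ satisfying (R2) and (R4). For (R4), truncate the paths at the nodes $R_{zc}$.

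*Part 1.* We show that (R2) and (R4) force $\sigma_B=\lambda$. By (R2), the block $E_\alpha$ goes to $\mathcal B_0$. Its $h^2$ edges have heads beginning with $*$, so by (A) each of the $h$ excitations in $\mathcal B_0$ receives exactly $h$ of them. The heads in $E_\gamma$ also begin with $*$, so (A) sends all of $E_\gamma$ to $\mathcal B_1$.

By (R2), the block $E_\delta$ goes to $\mathcal B_1$ as well. Under (R4), the set $\mathcal B_1$ receives exactly $2h^2$ edges, so $E_\beta$ goes to $\mathcal B_0$. Thus $\sigma_B$ and $\lambda$ agree in the first letter. By (B) and induction they agree in all letters.

Reversing all edges and exchanging $\alpha$ with $\beta$ is a symmetry of the construction that preserves $\lambda$. Hence (R3) and (R5) force $\sigma_C=\lambda$. The image of $(\lambda,\lambda)$ consists of the $n$ diagonal pairs.

*Part 2.* Assume (R1)–(R4). By Part 1, $\sigma_B=\lambda$. By (R3) and (R1), the block $E_\beta$ fills $\mathcal B_0\times\mathcal C_0$ and the block $E_\delta$ fills $\mathcal B_1\times\mathcal C_1$. So $E_\alpha$ fills $\mathcal B_0\times\mathcal C_1$ and $E_\gamma$ fills $\mathcal B_1\times\mathcal C_0$. Thus $\sigma_C$ and $\kappa$ agree in the first letter. Deleting first letters within a block preserves (R1) and (R3), and by (B) also (R2) and (R4). Induction gives $\sigma_C=\kappa$.

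On a set of edges where (R5) holds, edges with the same measurement have different tails, so the map $e\mapsto(\kappa(e),\tau(e))$ is injective there. On a single letter this map takes only the three values $(1,0)$, $(0,*)$ and $(1,1)$. Hence $Nf_5\le3^k=n^{\log_23}$. ∎

**Proof of Proposition 4.1.** The network is acyclic and separable. Let $v$ be the transfer vector from $\mathcal B$ to $y$, and $u$ the transfer vector from $x$ to $\mathcal C$. The matrix $vu^\top$ is generically nonzero. Expanding $u$ along the two edges leaving $x$ writes it as a combination of $M_{e_1}$ and $M_{e_2}$. Expanding $v$ along the two edges entering $y$ writes it as a combination of $M_{e_3}$ and $M_{e_4}$. So the polynomial $\det\hat K$ vanishes identically, and Lemma 2.2 gives the claim about identifiability.

Let $\sigma$ be valid. Every path from $x$, $x_1$ or $x_2$ to $\mathcal C$ contains $x_1$ or $x_2$. By (R4), each excitation therefore receives exactly two of $e_1,\dots,e_4$, and so exactly one of $e_5,e_6$. By (R2) and (R3), we get $\sigma(e_6)=(b_2,c_1)$ and then $\sigma(e_5)=(b_1,c_3)$.

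The edges $e_1,e_2,e_5$ share the tail $y$, so (R5) gives them distinct measurements. With (R3), this forces $\sigma_C(e_2)=c_2$ and then $\sigma_C(e_1)=c_1$. By (R1), $\sigma(e_1)=(b_1,c_1)$. Since (R2) sends $e_3$ to $b_1$, the only possibility is

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $b_1$ | $e_1$ | $e_3$ | $e_5$ |
| $b_2$ | $e_6$ | $e_2$ | $e_4$ |

This assignation satisfies (R1)–(R3). For (R4) at $b_1$, use the paths $x_1\to c_1$ and $x\to x_2\to c_2$, and the trivial path at $c_3$. At $b_2$, use $x_2\to c_3$ and $x\to x_1\to c_2$, and the trivial path at $c_1$. In each column the two tails are $y$ and one excitation, and the other excitation has an edge to $y$. This gives (R5). ∎

### D. Proofs of Section V

**Proof of Lemma 5.1.** The left part consists of $\mathcal B$ and one node $y_Y$ for each column group $Y$, with a known edge $b\to y_Y$ for every $(b,c)\in Y$. The right part consists of $\mathcal C$ and one node $x_X$ for each row group $X$, with a known edge $x_X\to c$ for every $(b,c)\in X$.

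We select the unknown edges from the following candidates. The last column gives $M_e$ when all known values equal $1$, where $\mathbf 1_S$ is the indicator matrix of $S$.

| Type | One candidate for each | Edge | $M_e$ |
|---|---|---|---|
| 1 | $(b,c)\in Z$ | $b\to c$ | $\mathbf 1_{\{(b,c)\}}$ |
| 2 | row group $X$, in row $b$ | $b\to x_X$ | $\mathbf 1_X$ |
| 3 | column group $Y$, in column $c$ | $y_Y\to c$ | $\mathbf 1_Y$ |
| 4 | $(b,c)\in W$, with groups $X,Y$ | $y_Y\to x_X$ | $\mathbf 1_D$ |

Here $D$ is the rectangle formed by the rows that meet $Y$ and the columns that meet $X$. The candidates of type 4 are distinct edges, because a row group and a column group share at most one pair.

The rectangle $D$ meets row $b$ in $X$ and column $c$ in $Y$. By (3), the rest of $D$ lies in $Z$. Therefore

$$\mathbf 1_{\{(b,c)\}}=\mathbf 1_X+\mathbf 1_Y+\mathbf 1_{D\cap Z}-\mathbf 1_D .$$

So the candidate matrices span $\mathbb C^{\mathcal B\times\mathcal C}$. Choose $N$ of them that form a basis, let $E^\Delta$ consist of the corresponding edges, and discard the other candidates. The network is acyclic and separable, its paths have at most three edges, and it is generically identifiable by Lemma 2.2.

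Let $\sigma$ be a valid partial assignation. We claim that each assigned edge $e$ satisfies at least one of the following:

- (i) $\sigma(e)\in Z$;
- (ii) $e^+=x_X$ for a row group $X$ lying in row $\sigma_B(e)$;
- (iii) $e^-=y_Y$ for a column group $Y$ lying in column $\sigma_C(e)$.

Excitations have no incoming edges and measurements have no outgoing edges. So (R2) and (R3) give (i), (ii) and (iii) for types 1, 2 and 3 respectively.

Consider an edge of type 4 arising from $(b,c)$, and write $\sigma(e)=(b',c')$. By (R2) and (R3), we have $(b',c)\in Y$ and $(b,c')\in X$. If $b'=b$, then (ii) holds. If $c'=c$, then (iii) holds. Otherwise (3) gives (i). This proves the claim.

By (R1), at most $|Z|$ edges satisfy (i). Two edges satisfying (ii) with the same $X$ would have the same head and the same excitation, which (R4) forbids. Likewise, (R5) allows at most one edge satisfying (iii) for each $Y$. Hence $\mu$ is at most the cost. ∎

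**Proof of Lemma 5.2.** Put $\ell=14t$.

*Step 1: the code.* We use the standard random construction of an intersecting code. Let $g:\mathbb F_2^t\to\mathbb F_2^\ell$ be a uniformly random linear map. For nonzero $z,z'\in\mathbb F_2^t$, let

$$S=|\operatorname{supp}g(z)\cap\operatorname{supp}g(z')|.$$

Distinct nonzero binary vectors are linearly independent. So $S$ is binomial with $\ell$ trials, with success probability $1/4$ if $z\neq z'$ and $1/2$ if $z=z'$. In both cases, Markov's inequality gives

$$\Pr(S<t)\le5^t\,\mathbb E[5^{-S}]\le5^t(4/5)^{14t}.$$

There are fewer than $4^t$ pairs $(z,z')$, and $20\,(4/5)^{14}<0.88$. So some $g$ has $S\ge t$ for all pairs, and in particular this $g$ is injective. Its image $H$ is a linear code of size $2^t$ with

$$|\operatorname{supp}h\cap\operatorname{supp}h'|\ge t\quad\text{for all nonzero }h,h'\in H,\text{ equal or not.} \tag{6}$$

*Step 2: the set $Z$.* Let $\Gamma=(\mathbb Z/3\mathbb Z)^4$. Index both rows and columns by $\Gamma^\ell$, which has $81^{14t}=n$ elements. Let $Z$ be the set of pairs $(b,c)$ with $b_i=c_i$ in at least $t$ positions $i$.

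For a uniformly random pair, the number $A$ of such positions is binomial with $\ell$ trials and success probability $1/81$. Since $(28/27)^{14}\le \exp(14/27)<2$,

$$\frac{|Z|}{n^2}\le4^{-t}\,\mathbb E[4^A]=4^{-t}(28/27)^{14t}\le2^{-t}.$$

*Step 3: the groups.* For a pair $(b,c)$, put $a_i=-b_i-c_i\in\Gamma$. For $h\in H$, define two maps on pairs:

- $\rho_h$ replaces $c_i$ by $a_i$ for all $i\in\operatorname{supp}h$, and leaves $b$ unchanged;
- $\rho'_h$ replaces $b_i$ by $a_i$ for all $i\in\operatorname{supp}h$, and leaves $c$ unchanged.

Each replacement is an involution on its own position. Hence $\rho$ and $\rho'$ are both actions of the additive group $H$.

As $3\Gamma=0$, the elements $a_i,b_i,c_i$ are either all equal or all distinct. Both actions thus preserve the set of positions where the two words agree, and so they preserve the complement $W$ of $Z$.

If $(b,c)\in W$ and $h\neq0$, then by (6) the support of $h$ contains a position where $b$ and $c$ differ. So both $\rho_h$ and $\rho'_h$ move $(b,c)$, and all orbits in $W$ have size $2^t$. Take the orbits of $\rho$ in $W$ as row groups and those of $\rho'$ as column groups. There are at most $2\cdot2^{-t}n^2$ groups in total.

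*Step 4: condition (3).* Let $(b,c')=\rho_h(b,c)$ and $(b',c)=\rho'_{h'}(b,c)$, with $c'\ne c$ and $b'\ne b$. Then $h$ and $h'$ are nonzero. At each position $i\in\operatorname{supp}h\cap\operatorname{supp}h'$ we have $b'_i=a_i=c'_i$. By (6) there are at least $t$ such positions, so $(b',c')\in Z$.

We have obtained a pattern of cost at most $3\cdot2^{-t}n^2$. ∎

**Proof of Theorem 5.1.** By Lemmas 5.1 and 2.3, it suffices to find a pattern of cost at most $24Nm^{-1/89}$. Let $t=\lfloor(\log_2m)/89\rfloor$, so that $2^{-t}\le2m^{-1/89}$.

If $t=0$, take $Z=\mathcal B\times\mathcal C$. The cost is $N\le 2Nm^{-1/89}$.

If $t\ge1$, put $n_0=3^{56t}$. Since $3^{56}<2^{89}$, we have $n_0\le m$. Round $n_B$ and $n_C$ up to multiples of $n_0$, which at most doubles each of them. Tile the resulting grid with copies of the pattern of Lemma 5.2. Every group lies within one tile, so this is a pattern, and its cost is at most $12\cdot2^{-t}N$.

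Now intersect $Z$ and all groups with an $n_B\times n_C$ subgrid, and discard the empty groups. This preserves (3) and does not increase the cost, which is therefore at most $24Nm^{-1/89}$. ∎

**Proof of Corollary 5.1.** By Theorem 3.1, every network under consideration has an assignation with $f_1=f_2=f_3=f_4=1$. This gives the lower bounds in parts 1 and 2. The upper bounds follow from (4). For part 2, note that a connected bijection has $f_1=f_2=f_3=1$, so (4) gives $(f_4+f_5)/2\le\frac12+12m^{-1/89}$. Part 3 combines Proposition 3.1 and Theorem 5.1. ∎
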